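# The Two-Thirds Law of Invitation Contests: Optimal Prize Budgets for Arbitrary Abilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an invitation contest, a principal relies on contestants to bring in their neighbors, although a strong neighbor may take the prize. Shi and Hao resolve this conflict by rewarding every contributor who beats all the agents she cannot keep out. That rule can award very many prizes. We determine how many prizes are necessary when the network and the abilities are arbitrary. We assume that quality is verifiable, that one prize covers an agent's cost, that invitations are free, and that agents neither collude nor use false identities.

Suppose that inviting all neighbors must be a dominant strategy, and that one of the $r$ best agents must win whenever at least $r$ register. For crowds of at most $n\ge5r$ agents whose ranking (dominator) tree has height at most $h$, the least worst-case expected number of prizes is
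$$1+\Theta\Big(\min\Big\{\frac{h-1}{r},\ \frac{n}{r^{3/2}}\Big\}\Big).$$
The better of two prior-free, polynomial-time mechanisms attains this bound. With a single prize and a known bound $n$, the best guaranteed probability of a top-$r$ winner therefore tends to one if $r\gg n^{2/3}$, and to zero if $r\ll n^{2/3}$. Without a bound on the crowd, a nondecreasing rank target $r(n)$ can be met with probability bounded away from zero on all large crowds exactly when $\sum_n r(n)^{-3/2}<\infty$. When costs are private, arbitrary payments and Bayesian incentives save at most a factor $O(\log 4r)$ in the worst case.

## 1 Introduction

### 1.1 Background

The best person for a task or a job is often unknown to the principal and can be reached only through other candidates. Those candidates have a reason to stay silent. In a field experiment, Chiplunkar, Kelley and Lane [2] found that stiffer competition makes job seekers share a vacancy with fewer of their abler peers, which lowers the quality of hires.

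Shi and Hao [1] brought this conflict into contest design. In their collective invitation mechanism (CIM), a contributor wins a full prize if she beats everybody who could have joined without her. With i.i.d. private abilities, they show that agents invite some or all of their neighbors in equilibrium. On a Facebook network, they observe that CIM reaches the whole crowd and nearly always pays a single prize.

### 1.2 Challenges

This leaves open what a fixed budget can guarantee: *how good a winner can a contest promise, if nobody may gain by withholding an invitation?* Abilities in a social network are rarely i.i.d., and people know a good deal about their friends. We therefore ask for guarantees that hold for all abilities and all beliefs.

The natural rules fail. On a path whose abilities increase away from the principal, the award rule of CIM pays every contributor. Relaxing the target from the best agent to one of the $r$ best suggests a lottery among the top $r$. But every agent on the path can then secure a chance of $1/r$ by cutting the path behind her, and honoring these claims costs about $n/r$ prizes. A deterministic one-prize rule is no better, since its winner must keep the prize after inviting any number of stronger agents. It is thus unclear whether a bounded budget can guarantee even rank $o(n)$.

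### 1.3 Our Contribution

We settle the trade-off among budget, rank, crowd size and network structure. We keep the network model of [1], drop the prior, and allow private costs of at most one prize. Agents announce a quality, and the selected agents are paid if they deliver it. Invitations are free, identities are genuine, and agents act individually.

Let $B(n,h,r)$ be the least worst-case expected number of prizes of a rule with two properties: inviting more or announcing more never lowers an agent's chance, and a top-$r$ agent is selected whenever at least $r$ register. The worst case is over at most $n$ agents and ranking trees of height at most $h$. Section 2 gives the formal definitions.

**Theorem 1 (Optimal Budget).** *For all integers $r,h\ge1$ and $n\ge5r$,*
$$B(n,h,r)=1+\Theta\big(\min\{(h-1)/r,\ n/r^{3/2}\}\big),$$
*with absolute constants. The upper bound holds on all directed networks. The lower bound holds already on undirected trees with public abilities.*

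The first term comes from a graded version of CIM (Section 3). The second comes from our main mechanism (Section 4), in which each strong agent passes part of her chance to at most about $\sqrt r$ strong agents who lead her. On any network of at most $n$ agents, it needs only two prizes to select one of the best $\lceil77n^{2/3}\rceil$, provided that many register.

The lower bound (Section 5) explains the exponent. A random tree on about $r$ agents has a branch of about $\sqrt r$ agents. Each of them, by cutting the branch, would look like a uniformly random member of what remains, so each is owed about $1/r$. Every $r$ newcomers therefore tie up about $r^{-1/2}$ of a prize. With private costs, the bound extends to arbitrary payments and Bayesian incentives, up to a logarithmic factor.

Section 6 treats a single prize. With a known bound $n$, the threshold rank is $n^{2/3}$ and the optimal expected rank is $\Theta(n^{4/5})$. With no bound on the crowd, a series test decides which rank targets are attainable.

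### 1.4 Related Works

Contest design usually takes the set of contestants as given, both when effort is adjustable [3] and when quality is intrinsic [4]. The closest work is [1]. We take from it the ranking tree and the idea of comparing an agent only with those she does not lead. Its evidence on the budget is experimental. Our lower bounds concern arbitrary abilities and do not apply to its i.i.d. model with a commonly known cost.

Cut nodes play the same role in diffusion auctions [5]. In particular, Zhang, Zheng and Zhao [6] grant a buyer whatever she could win by withholding invitations, and they cancel the sale below a quorum. We use both ideas. That literature, including [7], studies welfare and revenue when buyers can be charged.

Sharing a reward with recruiters underlies the winning strategy in the DARPA Network Challenge [8]. Related schemes include lottery trees [9], propagation lotteries [10], multi-winner diffusion contests [11] and budgeted Sybil-proof rewards [12]. To our knowledge, none bounds the budget needed for a given rank of the winner.

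In impartial selection [13] and incentive-compatible diffusion [14], the candidates are fixed and merit is computed from the reported links. Here merit is verified, and the links determine who is a candidate. Carmichael [15] explains academic tenure as a way to make incumbents willing to recruit their betters. Our bounds measure the cost of such protection on a network.

The lower bounds use Joyal's decomposition of trees along a branch [16], the height of random trees [17], and Myerson's payment identity [18]. The cost distribution in Section 5.3 follows the use of exponential types by Hartline and Roughgarden [19].

## 2 Invitation Contest Model

### 2.1 Game for Invitation Contest

A principal $p$ and finitely many agents form a directed network. Undirected networks are a special case. Agent $i$ has neighbors $E_i$, an ability $q_i\ge0$, and a cost $c_i\in[0,1]$ of producing a solution of quality at most $q_i$. A prize is worth $1$. The principal knows only her own neighbors and invites all of them. We assume nothing about what agents know of each other.

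1. **Registration phase.** Each invited agent $i$ registers, invites a set $e_i\subseteq E_i$, and announces a score $a_i\ge0$. An agent who declines is treated as absent. Let $U$ be the set of registered agents and $\mathcal H$ the graph of invitations.
2. **Selection phase.** A *rule* $x$ assigns a number $x_i(\mathcal H,a)\ge0$ to each $i\in U$. Agent $i$ is selected with probability $\min\{x_i,1\}$.
3. **Award phase.** A selected agent receives a prize if she delivers quality at least $a_i$.

Unlike in [1], only selected agents bear the cost, as in hiring or commissioned work. Section 5.3 allows formats in which losers also bear it.

Agent $i$ *beats* $j$ if $a_i>a_j$, with ties broken by a fixed order on identities. For $i\in V\subseteq U$, let $\mathrm{rk}_V(i)$ be one plus the number of members of $V$ who beat $i$. Put $\mathrm{Top}_k(V)=\{i\in V:\mathrm{rk}_V(i)\le k\}$.

### 2.2 Equilibrium Concept

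**Definition 1.** A rule is *invitation-proof* if $x_i$ never decreases when $i$ enlarges $e_i$, with all other actions fixed. It is *monotone* if, in addition, $x_i$ is nondecreasing in $a_i$. It is *$r$-selective* if $\sum_{i\in\mathrm{Top}_r(U)}x_i\ge1$ whenever $|U|\ge r$. Its *budget* on an instance is $\sum_{i\in U}x_i$.

Replacing $x_i$ by $\min\{x_i,1\}$ preserves these properties and does not raise the budget.

**Proposition 1.** *Under a monotone rule, $e_i=E_i$ and $a_i=q_i$ is a weakly dominant strategy. The selection can be drawn so that at most $\lceil\sum_i x_i\rceil$ agents are selected. If the rule is $r$-selective and $|U|\ge r$, the same draw always includes a member of $\mathrm{Top}_r(U)$.*

*Proof.* Assume $x_i\le1$. An agent's utility is $(1-c_i)x_i$ if $a_i\le q_i$, and at most zero otherwise. Monotonicity gives the first claim.

For the rest, use systematic sampling [20]. Lay half-open intervals of lengths $x_i$ end to end, in order of rank. Select the agents whose intervals meet $\theta+\mathbb Z$, where $\theta$ is uniform on $[0,1)$. The marginals are $x_i$, and at most $\lceil\sum_i x_i\rceil$ intervals are hit. If the first $r$ intervals have total length at least one, then one of them is hit. ∎

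### 2.3 Invitation Graph and Ranking Tree

Following [1], agent $i$ *leads* another agent $j$, written $i\succ j$, if every path from $p$ to $j$ in $\mathcal H$ passes through $i$. This is the ancestor relation of a tree rooted at $p$, the *ranking tree*. Let $C_i$ be the set of agents who lead $i$, and $D_i$ the set of agents she leads. Define
$$\bar D_i=D_i\cup\{i\},\qquad P_i=U\setminus\bar D_i,\qquad \rho_i=\mathrm{rk}_{P_i\cup\{i\}}(i).$$
Thus $\rho_i$ is the rank that $i$ would have if she invited nobody.

The *height* of the ranking tree is $1+\max_i|C_i|$. We define $B(n,h,r)$ as the infimum, over monotone $r$-selective rules, of the supremum of the budget over instances with $|U|\le n$ and height at most $h$.

For $v\in e_i$, let $R_i(v)$ be the set of agents outside $P_i\cup\{i\}$ who register if $i$ invites only $v$. The next lemma is proved in Appendix A.

**Lemma 1.**

- *(a) The sets $P_i$ and $C_i$ do not depend on $e_i$, and $R_i(v)$ does not depend on $i$'s other invitations.*
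- *(b) If $i\ne j$ and $\bar D_i$ meets $\bar D_j$, then one of $i,j$ leads the other. If $i\succ j$, then $\bar D_j\subseteq D_i$ and $P_i\cup\{i\}\subseteq P_j$.*
- *(c) $D_i=\bigcup_{v\in e_i}R_i(v)$.*
- *(d) If $i\succ j$, then each $R_i(v)$ either contains $\bar D_j$ or is disjoint from it.*

We also need to bound how much an agent's rank improves when others are kept out.

**Lemma 2.** *For $i\in U$, $W\subseteq U\setminus\{i\}$ and $r\ge1$,*
$$\min\{\mathrm{rk}_U(i),r+1\}-\mathrm{rk}_{U\setminus W}(i)\le|W\cap\mathrm{Top}_r(U)|.$$

*Proof.* The best $\min\{\mathrm{rk}_U(i)-1,r\}$ agents all beat $i$ and lie in $\mathrm{Top}_r(U)$. Removing $W$ deletes at most $|W\cap\mathrm{Top}_r(U)|$ of them. ∎

## 3 Graded Invitation Mechanism

Our first mechanism suits shallow ranking trees. The *graded invitation mechanism* (GIM) uses the rule
$$x_i=\frac{2\,(r+1-\rho_i)^+}{r(r+1)},$$
where $z^+=\max\{z,0\}$. For $r=1$, it selects exactly those $i$ who beat all of $P_i$. This is the award rule of CIM.

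**Theorem 2.** *GIM is monotone and $r$-selective. Its budget is at most $1+2(h-1)/(r+1)$ when the ranking tree has height at most $h$.*

*Proof.* The rank $\rho_i$ does not depend on $e_i$ and is nonincreasing in $a_i$, so the rule is monotone. Lemma 2 with $W=D_i$ gives
$$(r+1-\mathrm{rk}_U(i))^+\le(r+1-\rho_i)^+\le(r+1-\mathrm{rk}_U(i))^++|D_i\cap\mathrm{Top}_r(U)|.$$
If $|U|\ge r$, the left side sums to $r(r+1)/2$ over the top $r$, which proves selectivity. Every agent has at most $h-1$ leaders. Hence the right side sums to at most $r(r+1)/2+r(h-1)$ over $U$. ∎

## 4 Leader Commission Mechanism

On the increasing path, GIM spends $2n/(r+1)$, because it pays every agent who could make herself the end of the path. The *leader commission mechanism* (LCM) gives no chance to an agent behind a long line of strong leaders. Her chance goes to those leaders, who are acceptable winners themselves.

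### 4.1 Contest Mechanism Characterization

Let $r\ge5$, and put
$$g=\lfloor r/5\rfloor,\quad s=\lceil\sqrt g\,\rceil,\quad K=\{g+1,\dots,2g\},\quad L=\{4g+1,\dots,5g\}.$$
Fix $k\in K$ and $\ell\in L$. Call the members of $\mathrm{Top}_\ell(U)$ *finalists*, and let $f_i=|C_i\cap\mathrm{Top}_\ell(U)|$.

We begin with a reference lottery. Each $j\in\mathrm{Top}_k(U)$ holds $s$ coupons, each worth a chance of $1/(ks)$. Going down the branch $C_j\cup\{j\}$ from the root, she hands one coupon to each finalist, including herself, until the coupons or the branch end. She keeps any that remain. Agent $i$ ends with
$$y_i=\frac{\mathbf 1[i\in\mathrm{Top}_k(U)]\,(s-1-f_i)^++\mathbf 1[i\in\mathrm{Top}_\ell(U),\,f_i<s]\;|\bar D_i\cap\mathrm{Top}_k(U)|}{ks}.\tag{1}$$
Only finalists hold coupons. Moreover $\sum_i y_i\le1$, with equality when $|U|\ge k$.

This lottery is not invitation-proof, since an agent may have to withhold invitations to remain near the top. LCM repairs it by evaluating each agent on her own view of the crowd. That view omits the invitations that would each, on their own, remove her from the finalists.

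> **Algorithm 1: Selection rule of LCM**
>
> **Input:** invitation graph $\mathcal H$, scores $a$, rank target $r\ge5$.
>
> For each $(k,\ell)\in K\times L$ and each $i\in U$:
>
> 1. Call $v\in e_i$ *safe* if $i$ has rank at most $\ell$ in $P_i\cup\{i\}\cup R_i(v)$.
> 2. Let $S_i$ be the union of $R_i(v)$ over safe $v$, and let $V_i=P_i\cup\{i\}\cup S_i$.
> 3. Let $d_i=|C_i\cap\mathrm{Top}_\ell(V_i)|$ and $\tau_i=|\mathrm{Top}_k(V_i)\setminus P_i|$.
> 4. Set
> $$x_i^{k,\ell}=\frac{\mathbf 1[\rho_i\le k]\,(s-1-d_i)^++\mathbf 1[d_i<s]\,\tau_i}{ks}.\tag{2}$$
>
> **Output:** $x_i=g^{-2}\sum_{k\in K,\,\ell\in L}x_i^{k,\ell}$ for each $i\in U$.

Each $P_i$ and each $R_i(v)$ takes one graph search, so the running time is polynomial in $|U|$ and $r$. The set $S_i$ depends on $\ell$ but not on $k$. We write $S_i^\ell$ when this matters.

### 4.2 Invitation Incentive and Selectivity

**Lemma 3.** *LCM is monotone and $r$-selective.*

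*Proof.* Let $i$ enlarge $e_i$ or raise $a_i$. The sets $P_i$ and $C_i\subseteq P_i$ are unchanged, and $\rho_i$ does not increase. Safe invitations stay safe, so $V_i$ can only grow. Thus no member of $P_i$ improves her rank in $V_i$. It follows that $d_i$ does not increase, and that
$$\tau_i=\min\{k,|V_i|\}-|P_i\cap\mathrm{Top}_k(V_i)|$$
does not decrease. So (2) does not decrease.

All invitations of a finalist $i$ are safe. By Lemma 1(c) we then have $V_i=U$, so $d_i=f_i$ and $\tau_i=|\bar D_i\cap\mathrm{Top}_k(U)|$. Since $\rho_i\le\mathrm{rk}_U(i)$, comparing (1) and (2) gives, for every finalist,
$$0\le x_i^{k,\ell}-y_i\le\frac1k\,\mathbf 1[\rho_i\le k<\mathrm{rk}_U(i),\ f_i<s].\tag{3}$$
If $|U|\ge r$, the finalists therefore receive at least $1$ for each pair $(k,\ell)$. They all belong to $\mathrm{Top}_r(U)$. ∎

### 4.3 Budget Feasibility

We first show that the finalists receive little more than one prize.

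**Lemma 4.** *For each $\ell\in L$,*
$$\frac1g\sum_{k\in K}\ \sum_{i\in\mathrm{Top}_\ell(U)}x_i^{k,\ell}\le1+\frac{5s}{g}.$$

*Proof.* For a finalist $i$, the indicator in (3) is nonzero for at most $\mathrm{rk}_U(i)-\rho_i$ values of $k$. This difference counts the members of $D_i$ who beat $i$, and all of them are finalists. Each finalist is led by at most $s$ finalists $i$ with $f_i<s$. So the indicators sum to at most $s\ell\le5sg$ over all $i$ and $k$. Each carries weight $1/(gk)\le1/g^2$. ∎

For the other agents, call $i$ *active* if $\rho_i\le k$ and $d_i<s$. If $d_i\ge s$, then (2) vanishes. Also $\tau_i\le\min\{|S_i|,k\}+\mathbf 1[\rho_i\le k]$. Hence
$$x_i^{k,\ell}\le\frac{\mathbf 1[i\text{ is active}]}{k}+\frac{\min\{|S_i|,k\}}{ks}.\tag{4}$$
The next lemma controls the second term. On average over $\ell$, an agent lies in the sets $S_i$ of at most five non-finalists.

**Lemma 5.**
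$$\frac1g\sum_{\ell\in L}\ \sum_{i\in U\setminus\mathrm{Top}_\ell(U)}|S_i^\ell|\le5|U|.$$

*Proof.* Fix $u\in U$. Only a leader $i\in C_u$ can have $u\in S_i^\ell$. For each such $i$, consider the invitations $v$ with $u\in R_i(v)$, which exist by Lemma 1(c). Choose one that minimizes the rank of $i$ in $P_i\cup\{i\}\cup R_i(v)$, and put $W_i=D_i\setminus R_i(v)$. Then $i$ is a non-finalist with $u\in S_i^\ell$ exactly when
$$\mathrm{rk}_{U\setminus W_i}(i)\le\ell<\mathrm{rk}_U(i).$$
By Lemma 2, at most $|W_i\cap\mathrm{Top}_{5g}(U)|$ values $\ell\le5g$ satisfy this.

The sets $W_i$, for $i\in C_u$, are pairwise disjoint. Indeed, let $i\succ j$ both lead $u$. The set $R_i(v)$ chosen for $i$ contains $u\in D_j$, so it contains all of $D_j$ by Lemma 1(d). Hence $W_i$ is disjoint from $D_j$, while $W_j\subseteq D_j$.

Thus $u$ is counted by at most $5g$ pairs $(i,\ell)$. Summing over $u$ proves the lemma. ∎

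The first term of (4) is controlled by the following fact. After $s$ active agents on a branch, another can appear only if many newcomers have pushed one of them out of the top $\ell$.

**Lemma 6.** *Fix $(k,\ell)$. Let $i_1\succ\dots\succ i_m$ be active agents with $S_{i_t}\cap\bar D_{i_{t+1}}=\emptyset$ for all $t<m$. Then*
$$m\le(s+1)\Big(1+\frac{|P_{i_m}|}{2g}\Big).$$

*Proof.* The hypothesis and Lemma 1(b) give $V_{i_t}\subseteq P_{i_{t+1}}$.

Suppose $t+s+1\le m$, and let $j=i_{t+s}$. The $s$ agents $i_t,\dots,i_{t+s-1}$ lead $j$, and $d_j<s$. So one of them, say $w$, lies outside $\mathrm{Top}_\ell(V_j)$. At least $\ell$ members of $V_j$ beat $w$. Since $w$ is active, at most $k-1$ of these are in $P_w$. Therefore $|V_j\setminus P_w|\ge\ell-k+1>2g$. From
$$P_{i_t}\subseteq P_w\subseteq V_j\subseteq P_{i_{t+s+1}}$$
we get $|P_{i_{t+s+1}}|\ge|P_{i_t}|+2g$. Iterating gives $|P_{i_m}|\ge2g\lfloor(m-1)/(s+1)\rfloor$, which implies the claim. ∎

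**Theorem 3 (Budget of LCM).** *For $r\ge5$, LCM is monotone and $r$-selective. On every instance with $n$ registered agents, its budget is at most*
$$1+25\,n/g^{3/2}\le1+675\,n/r^{3/2}.$$

*Proof.* By Lemma 3, only the budget remains. If $n<g$, all agents lie in $\mathrm{Top}_k(U)$, and (3) shows that the budget is at most $1$. So assume $n\ge g$.

Fix $(k,\ell)$, and let $X$ be the set of active non-finalists with $|S_i|<s$. Every other active non-finalist satisfies $1/k\le|S_i|/(ks)$. By (4),
$$\sum_{i\notin\mathrm{Top}_\ell(U)}x_i^{k,\ell}\le\frac{|X|}{g}+\frac{2}{gs}\sum_{i\notin\mathrm{Top}_\ell(U)}|S_i^\ell|.\tag{5}$$

Let $i\in X$. All $\ell$ finalists beat $i$, and at most $k-1$ of them are in $P_i$. So $D_i$ contains more than $\ell/2$ finalists. Any two such sets intersect, and by Lemma 1(b) the set $X$ is totally ordered by $\succ$.

If $i\succ j$ are in $X$, then $|\bar D_j|>\ell/2>s>|S_i|$. Lemma 1(d) then forces $S_i\cap\bar D_j=\emptyset$. Hence Lemma 6 gives $|X|\le(s+1)(1+n/(2g))$.

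Average (5) over $(k,\ell)$ and apply Lemmas 4 and 5. The budget is at most
$$1+\frac{5s}{g}+\frac{s+1}{g}\Big(1+\frac{n}{2g}\Big)+\frac{10n}{gs}\ \le\ 1+\frac{13}{\sqrt g}+\frac{12n}{g^{3/2}},$$
where we used $\sqrt g\le s\le2\sqrt g$ and $s+1\le3\sqrt g$. The claim follows from $n\ge g$ and $g\ge r/9$. ∎

For $r\le4$, GIM already has budget at most $1+4n/r^{3/2}$. Choosing the better of GIM and LCM thus proves the upper bound in Theorem 1.

**Example 1.** On the increasing path, every non-finalist has $S_i=\emptyset$. She is active only if she is among the first $s$ agents. By Lemma 4 and (4), LCM spends at most $1+6s/g=1+O(r^{-1/2})$, however long the path is.

## 5 Limits of Invitation Contests

Throughout this section, agents are numbered $1,2,\dots$. Abilities are public and increase with the number, and scores equal abilities. Networks are undirected trees rooted at $p$, so each is its own ranking tree. Write $x(T)$ for the value of a rule on a tree $T$ under full invitation.

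We say that $T'$ is *grown from $T$ at $w$* if it arises by hanging new subtrees, possibly none, from the node $w$. An agent $w$ can undo this by withholding invitations. So every invitation-proof rule satisfies
$$x_w(T')\ge x_w(T).\tag{6}$$

### 5.1 Ties on the Budget in a Random Tree

Rényi and Szekeres [17] proved that a uniform rooted labelled tree on $m$ vertices has expected height asymptotic to $\sqrt{2\pi m}$. Fix $\gamma_0\ge1$ such that its expected number of levels is at most $\gamma_0\sqrt m$ for all $m$. Put $\gamma=4\sqrt2\,\gamma_0$.

**Lemma 7 (One Block).** *Let $x$ be invitation-proof, let $\alpha>0$, and let $\nu,b\ge1$ be integers. Let $w$ be a node of a tree $T$, and let $A$ be a set of $2\nu b$ new agents. Call a tree an* extension *if it is grown from $T$ at $w$ using only members of $A$, each at most $\gamma\sqrt\nu$ levels below $w$.*

*Suppose that, in every extension using at least $\nu b$ members of $A$, those members receive at least $\alpha$ in total. Then there are an extension $T^+$ using all of $A$ and an agent $w^+\in A$ such that*
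$$\sum_{j\in A}x_j(T')\ge\frac{\alpha}{16\,b\sqrt\nu}$$
*for every $T'$ grown from $T^+$ at $w^+$.*

*Proof.* Split $A$ into $z=2\nu$ groups of $b$ agents. A *configuration* on a set of $m$ groups consists of a rooted tree on these groups and, for each non-root group, a chosen member of its parent group. It describes a way to grow $T$: all members of the root group hang from $w$, and all members of any other group hang from the chosen member of its parent.

A *marked configuration* also distinguishes one of its $mb$ agents. By Cayley's formula, the number of marked configurations is $m^{m-1}b^{m-1}\cdot mb=(mb)^m$.

Draw a uniform marked configuration on all $z$ groups. Consider the path of groups from the root group to the group of the mark. Each group on this path has an *exit*. For the last group it is the mark. For any other group it is the agent from whom the next group hangs.

The *prefix* of an exit $j$ is the set of groups that remain when that next group and its descendants are deleted. The prefix of the mark consists of all groups. Let $T_j$ be the tree obtained by keeping only the prefix of $j$.

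Fix a set $Q$ of $m$ groups. Cutting at the exit is a bijection between the outcomes having $Q$ as a prefix and the pairs consisting of

- a marked configuration on $Q$, whose mark is the exit, and
- a marked configuration on the other $z-m$ groups, which is empty if $m=z$.

Given that $Q$ is a prefix, the two parts are therefore independent and uniform. With $0^0=1$, the expected number of prefixes of size $m$ is
$$\pi_m=\binom zm\frac{m^m(z-m)^{z-m}}{z^z}\ \ge\ \frac{2}{3\sqrt z}.$$
For the inequality, note that $\pi_z=1$. For $m<z$, the bounds $\sqrt{2\pi t}\,(t/e)^t\le t!\le e\sqrt t\,(t/e)^t$ give $\pi_m\ge\sqrt{2\pi z}\big/\big(e^2\sqrt{m(z-m)}\big)$, and $\sqrt{m(z-m)}\le z/2$.

Call a prefix, and its exit, *good* if $m\ge\nu$ and the group trees of both parts have at most $2\gamma_0\sqrt z$ levels. By Markov's inequality and independence, a given prefix of size $m\ge\nu$ is good with conditional probability at least $1/4$.

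Goodness does not depend on the mark of the first part. Condition on $Q$ being a good prefix and on its unmarked configuration. This fixes the tree $T_j$, which is an extension using $mb\ge\nu b$ members of $A$. The exit $j$ is still uniform on those $mb$ agents. So $x_j(T_j)$ has conditional mean at least $\alpha/(mb)$, and
$$\mathbb E\sum_{j\text{ good}}x_j(T_j)\ \ge\ \sum_{m=\nu}^{2\nu}\frac{\pi_m}{4}\cdot\frac{\alpha}{mb}\ \ge\ \frac{\alpha\ln2}{6b\sqrt{2\nu}}\ \ge\ \frac{\alpha}{16b\sqrt\nu}.$$

Choose an outcome attaining this bound. Let $T^+$ be its tree and $w^+$ its mark. It has a good prefix, so its new agents are at most $4\gamma_0\sqrt z=\gamma\sqrt\nu$ levels below $w$. Finally, a tree grown from $T^+$ at $w^+$ is grown from $T_j$ at $j$, for every exit $j$. Applying (6) to each good exit completes the proof. ∎

The lemma can be iterated, with $(T^+,w^+)$ as the next $(T,w)$. The bounds of all blocks then hold together in the final tree.

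### 5.2 The Matching Lower Bound

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. Let $n\ge5r$ and $h\ge1$. Suppose that $x$ is invitation-proof and $r$-selective on trees with at most $n$ agents and height at most $h$. Then on one such tree its budget is at least*
$$1+\kappa\min\{(h-1)/r,\ n/r^{3/2}\}.$$

*Proof.* The case $h=1$ follows from selectivity.

Suppose that $1\le h-1<\gamma$. Hang $r$ agents from $p$. One of them receives at least $1/r$. Hang $r$ stronger agents from her. By (6) and selectivity, the budget is at least $1+1/r\ge1+(h-1)/(\gamma r)$.

Now suppose that $h-1\ge\gamma$. Define the positive integers
$$\nu=\min\Big\{r,\Big\lfloor\frac{(h-1)^2}{\gamma^2}\Big\rfloor\Big\},\qquad b=\Big\lceil\frac r\nu\Big\rceil,\qquad t=\Big\lfloor\min\Big\{\frac n{5r},\frac{h-1}{\gamma\sqrt\nu}\Big\}\Big\rfloor.$$
Then $r\le\nu b\le2r$. Starting from $p$ alone, apply Lemma 7 $t$ times, each time with a block stronger than all earlier agents. Its hypothesis holds with $\alpha=1$: once $\nu b$ members of the block are present, they include the top $r$. Finish by hanging $r$ still stronger agents from the last $w^+$.

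The final tree has at most $4rt+r\le n$ agents and height at most $t\gamma\sqrt\nu+1\le h$. The last $r$ agents receive at least $1$. The blocks together receive at least
$$\frac{t}{16b\sqrt\nu}\ge\frac{t\sqrt\nu}{32r}.$$
If $\nu=r$, this is at least $\frac1{64}\min\{n/(5r^{3/2}),\,(h-1)/(\gamma r)\}$. If $\nu<r$, then $\nu\ge(h-1)^2/(2\gamma^2)$, and it is at least $(h-1)/(64\gamma r)$. ∎

This completes the proof of Theorem 1.

### 5.3 Arbitrary Payments and Bayesian Incentives

A principal might hope to do better with entry fees, referral bounties or an auction over costs. A *general mechanism* sees the invitation graph, the public abilities and the reported costs. It decides, possibly at random, who contributes and so bears her cost. It may make arbitrary transfers, and it need not pay every contributor.

**Theorem 5.** *Let $n\ge5r$, and let costs be private and i.i.d. with the known distribution function $F(c)=(4r)^{c-1}$ on $[0,1]$. Suppose that a general mechanism satisfies the following on every tree with at most $n$ agents and height at most $h$:*

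1. *Full invitation with truthful cost reports is a Bayesian Nash equilibrium.*
2. *In it, every type of every agent has nonnegative expected utility.*
3. *If there are at least $r$ agents, one of the best $r$ contributes with probability at least $1/2$.*

*Then on one such tree its expected net payment is at least*
$$\frac{1+\kappa\min\{(h-1)/r,\ n/r^{3/2}\}}{4\ln(4r)}.$$

*Proof.* Put $\lambda=\ln(4r)$. The distribution has an atom of mass $1/(4r)$ at zero and density $\lambda F$ on $(0,1]$.

Fix a tree $T$. Let $u_i(c)$ be the expected utility of agent $i$ with cost $c$, and $\xi_i(c)$ her probability of contributing. Truthfulness implies Myerson's identity $u_i(c)=u_i(1)+\int_c^1\xi_i(t)\,dt$ [18]. As $u_i(1)\ge0$,
$$\mathbb E\,u_i(c_i)\ \ge\ \int_0^1\xi_i(t)F(t)\,dt\ \ge\ \frac1\lambda\Big(\mathbb E\,\xi_i(c_i)-\frac1{4r}\Big).$$
By condition 3, the right side sums to at least $1/(4\lambda)$ over the top $r$. So $x_i(T)=4\lambda\,\mathbb E\,u_i(c_i)$ is a nonnegative, $r$-selective rule.

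An agent who withholds invitations and reports truthfully obtains her equilibrium utility on the smaller tree. By condition 1, $x$ is therefore invitation-proof, and Theorem 4 applies to it. The expected net payment is the sum of expected utilities and expected costs, so it is at least $\sum_i x_i/(4\lambda)$. ∎

**Remark 1.** Private costs matter here. If costs were known and payments unrestricted, the principal could pay the best agent exactly her cost, and nobody would mind being displaced.

## 6 Contests with a Single Prize

A *single-prize rule* has budget at most $1$. It describes a principal with one job or one contract to award.

### 6.1 Known Bound on the Crowd

**Corollary 1 (Two-Thirds Law).** *Consider monotone single-prize rules for crowds of at most $n$ agents.*

1. *For $r\le n/5$, the best probability of a top-$r$ winner that can be guaranteed whenever $|U|\ge r$ is $1/(1+\Theta(n/r^{3/2}))$.*
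2. *If an unawarded prize counts as rank $|U|+1$, the best worst-case expected rank of the winner is $\Theta(n^{4/5})$.*

*Proof.* Dividing an $r$-selective rule by its worst-case budget gives a single-prize rule. Conversely, dividing a single-prize rule by its guaranteed probability gives an $r$-selective rule. Part 1 thus follows from Theorems 2–4 with $h=n$.

For the upper bound in part 2, use the scaled rule with $r=\lceil n^{4/5}\rceil$. If $|U|<r$, the rank is at most $r$. Otherwise it exceeds $r$ with probability $O(n/r^{3/2})=O(n^{-1/5})$, and it is always at most $n+1$.

For the lower bound, suppose that the expected rank is always at most $\mu$, and put $r=\lceil2\mu\rceil\le3\mu$. We may assume $r\le n/10$. By Markov's inequality, the top $r$ receive at least $1/2$ whenever $|U|\ge r$.

Apply Lemma 7 with $\nu=r$, $b=1$ and $\alpha=1/2$ to $\lfloor n/(4r)\rfloor$ successively stronger blocks. Then hang $\lfloor n/2\rfloor$ still stronger agents from the last $w^+$. With probability at least $n/(256r^{3/2})$, the winner lies in a block and has rank at least $n/2$. Hence $\mu\ge n^2/(512r^{3/2})$, which gives $\mu=\Omega(n^{4/5})$. ∎

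### 6.2 Unknown Crowd Size

A principal who depends on invitations may have no bound on the crowd. Let $r(\cdot)$ be a nondecreasing integer function with $1\le r(n)\le n$. A single-prize rule, defined on all instances, *has success $\alpha$* if for all sufficiently large $n$, every instance with $n$ agents gives its best $r(n)$ agents total probability at least $\alpha$.

**Theorem 6 (Series Test).** *If $\sum_n r(n)^{-3/2}<\infty$, then for every $\varepsilon>0$ some monotone single-prize rule has success $1-\varepsilon$. If the series diverges, no invitation-proof single-prize rule has positive success, even on trees.*

For example, a target of order $n^{2/3}(\log n)^\beta$ is attainable exactly when $\beta>2/3$.

The construction runs one copy of LCM at each scale. A copy must release most of its budget once the crowd outgrows it, without breaking monotonicity. For $N\ge r\ge5$, define *LCM with cap $N$* by two changes to Algorithm 1:

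- Set $x_i=0$ if $|P_i|\ge N$.
- Call $v$ safe only if, in addition, $|P_i|+1+|R_i(v)|\le N$.

**Lemma 8.** *LCM with cap $N$ is monotone and agrees with LCM when $|U|\le N$. Its budget is always at most $\mathbf 1[|U|\le2N]+50N/g^{3/2}$.*

*Proof.* Neither added condition depends on $a_i$ or on $i$'s other invitations, so the monotonicity proof of Lemma 3 applies. Both changes are vacuous when $|U|\le N$. That proof also shows that (2) is nondecreasing in $S_i$. So the capped rule never exceeds LCM, and Theorem 3 settles the case $|U|\le2N$.

Let $|U|>2N$ and fix $(k,\ell)$. An agent with $|P_i|<N$ has $|\bar D_i|>|U|/2>N$. By Lemma 1(b), these agents form a chain $i_1\succ\dots\succ i_m$. For a safe $v$, the set $R_i(v)$ has fewer than $N$ members. By Lemma 1(d), $S_{i_t}$ therefore misses $\bar D_{i_{t'}}$ whenever $t<t'$. In particular, $S_{i_1},\dots,S_{i_{m-1}}$ are disjoint subsets of $P_{i_m}$.

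Inequality (4) and Lemma 6 do not use the definition of safety, so both still apply. They give
$$\sum_i x_i^{k,\ell}\le\frac{s+1}{g}\Big(1+\frac N{2g}\Big)+\frac{N}{gs}+\frac1s\le\frac{7N}{g^{3/2}}.\qquad∎$$

*Proof of Theorem 6.* By Cauchy condensation, the series converges exactly when $\sum_t2^t\,r(2^t)^{-3/2}$ does.

*Convergent case.* Fix an integer $J\ge4/\varepsilon$, and put $g_t=\lfloor r(2^t)/5\rfloor$. Choose $t_0$ so that $g_{t_0}\ge1$ and
$$\frac{50\cdot2^J}{J}\sum_{t\ge t_0}2^tg_t^{-3/2}\le\frac\varepsilon2.$$
Let $x^{(t)}$ be LCM with target $r(2^t)$ and cap $2^{t+J}$, and define
$$x=\frac1J\sum_{t\ge t_0}\mathbf 1[|U|\ge2^t]\;x^{(t)}.$$
Further invitations cannot reduce $|U|$, so $x$ is monotone. At most $J+2$ indices satisfy $2^t\le|U|\le2^{t+J+1}$. By Lemma 8, the budget is at most $(J+2)/J+\varepsilon/2\le1+\varepsilon$.

If $|U|=n\ge2^{t_0+J}$, then $J$ indices $t\ge t_0$ satisfy $2^t\le n<2^{t+J}$. For each of them, $x^{(t)}$ gives at least $1$ to the best $r(2^t)\le r(n)$ agents. Hence $x/(1+\varepsilon)$ is a single-prize rule with success $1-\varepsilon$.

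*Divergent case.* Suppose that a rule has success $\alpha>0$, and put $r_t=r(2^{t+1})$. The series $\sum_t2^tr_t^{-3/2}$ diverges, while its terms with $r_t>2^{t-1}$ have a finite sum. So there is a finite set $I$ of indices, all large enough for the success guarantee to apply from $2^t$ agents on, such that $r_t\le2^{t-1}$ for $t\in I$ and
$$\sum_{t\in I}\frac{\alpha\,2^t}{64\,r_t^{3/2}}>1.$$

Process $I$ in increasing order, starting from $p$ alone. At stage $t$, hang leaves from the current attachment node until there are $2^t$ agents. Then add $\lfloor2^{t-1}/r_t\rfloor\ge2^{t-2}/r_t$ successively stronger blocks by Lemma 7, with $\nu=r_t$ and $b=1$.

All trees in this stage have between $2^t$ and $2^{t+1}$ agents. Their best $r_t$ agents therefore receive at least $\alpha$, as the lemma requires. In the final tree, each block of stage $t$ receives at least $\alpha/(16\sqrt{r_t})$. The budget exceeds $1$, a contradiction. ∎

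## 7 Conclusions

When abilities are arbitrary, a contest must preserve the chance that each recruiter could have kept by staying silent. We determined the cost of doing so, up to a constant factor in the excess over one prize. Shallow ranking trees make it small, and a graded form of CIM is then optimal in this sense. On unrestricted networks, commissions to strong leaders reach rank $O(n^{2/3})$ with a bounded budget, and no invitation-proof rule improves that order.

We have not optimized the constants, and our mechanisms make no claim against false identities or collusion. A natural next question concerns many positions: for which $r$ can $(1+o(1))r$ prizes reach almost all of the $r$ best agents? LCM does not answer it, because it may concentrate its probability on about $\sqrt r$ leaders.

## Appendix A: Proof of Lemma 1

(a) The set $P_i$ consists of the agents reachable from $p$ by a path avoiding $i$. The set $C_i$ is determined by the simple paths from $p$ to $i$. None of these paths uses an edge leaving $i$. The claim about $R_i(v)$ follows from its definition.

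(b) Leading is the ancestor relation of the ranking tree [1, Appendix A], and $\bar D_i$ is the subtree rooted at $i$. Two subtrees are disjoint or nested. If $i\succ j$, then $\bar D_j\subseteq D_i$, and taking complements gives $P_i\cup\{i\}\subseteq P_j$.

(c) Each $R_i(v)$ is contained in $D_i$. Conversely, a simple path from $p$ to a member of $D_i$ uses exactly one edge $(i,v)$ leaving $i$. That member lies in $R_i(v)$.

(d) Let $i$ invite only $v$. If $j$ no longer registers, neither does any member of $D_j$. Suppose that $j$ still registers, and let $u\in D_j$. A simple path from $p$ to $u$ in $\mathcal H$ visits $i$ before $j$. Its part from $j$ to $u$ avoids $i$ and is still present, so $u$ registers. Since $\bar D_j\subseteq D_i$, we conclude that $\bar D_j\subseteq R_i(v)$. ∎
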